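# Weighted matching with overlapping pair restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract** Hochbaum and Levin showed that maximum weight matching remains polynomial when *disjoint* pairs of nodes carry arbitrary rewards, depending on which of their nodes are matched. We allow the pairs to overlap in any way, which makes the problem NP-hard. We identify explicit three-node configurations, called bad triples. After a polynomial preprocessing, let $t$ be the largest number of disjoint bad triples with no logical restriction between two of them. We solve every instance on $n$ paired nodes by $n^{O(t)}$ maximum weight matching computations, and hence in polynomial time for each fixed $t$. For $t=0$, which includes disjoint pairs, one computation on a graph of linear size suffices. The exponent is optimal up to a constant factor under the Exponential Time Hypothesis. We obtain a P versus NP-hard dichotomy for two kinds of hereditary classes of pair systems: those closed under disjoint unions, and those with finitely many reward functions and boundedly many finite nonzero interactions per node. The algorithm extends to linear matroids represented over a fixed finite field or the rationals.

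**Keywords** Weighted graph matching · Pair restrictions · Conflict graph · Laminar family · Weighted matroid parity · Dichotomy

## 1 Introduction

Let $G=(V,E)$ be an undirected graph. For a matching $M$, let $V(M)$ be the set of matched nodes. The *status* of a node is 1 if it is matched and 0 if it is exposed. Tong, Lawler and Vazirani [21] used weighted matching to solve the weighted parity problem for gammoids, in which a prize is collected when both nodes of a prescribed pair have status 1. Hochbaum and Levin [13] allowed an arbitrary reward for each of the four outcomes of a pair. Their main theorem solves this problem by one maximum weight matching computation, provided that no node belongs to two pairs.

Other work has enlarged the class of tractable matching problems in several ways. Iwata and Kobayashi [15] solved weighted linear matroid parity. Kazda, Kolmogorov and Rolínek [16] solved the feasibility problem when the edges at each node are constrained by an explicitly listed even $\Delta$-matroid, and Mömke [19] gave optimality certificates for the valuated version. Weighted general factors with gaps of length at most one were solved by Dudycz and Paluch [7] and Kobayashi [17], and in strongly polynomial time by Shao and Xu [20]. In these results the side conditions sit on disjoint sets. A connected system of overlapping pairs can have exponentially many feasible outcomes, so it cannot be treated as one explicitly listed constraint.

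In this work we study MATCHING WITH OVERLAPPING PAIRS ($\mathcal{MOP}$). The input is a graph $G=(V,E)$ with rational edge weights $w$, a set $V'\subseteq V$, and an **arbitrary** family $P$ of pairs of nodes of $V'$. Each $p\in P$ has a reward function $\pi^p:2^p\to\mathbb Q\cup\{-\infty\}$. We seek a matching $M$ that covers $V\setminus V'$ and maximizes

$$Z(M)=\sum_{e\in M}w(e)+\sum_{p\in P}\pi^p(V(M)\cap p).$$

Let $U$ be the union of the pairs and $n=|U|$. We call $(U,P,\pi)$ the *system* of the instance, and give reward zero to pairs outside $P$. The system *induced* on $W\subseteq U$ keeps the nodes of $W$ and the pairs inside $W$.

A *pattern* is a choice of statuses for two nodes. It is *forbidden* if its reward is $-\infty$. An assignment $x\in\{0,1\}^U$ is *feasible* if it contains no forbidden pattern, and $R(x)$ denotes its total reward. A system is *reduced* if

1. every node takes both statuses in feasible assignments;
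2. every pattern that is not forbidden occurs in a feasible assignment;
3. no pair of $P$ has a reward that is a finite affine function of its two statuses.

Every instance can be reduced in polynomial time. Feasibility of an assignment is a 2-SAT condition, so we can detect infeasibility and find the statuses and patterns that never occur. A node that always has status 1 is moved to $V\setminus V'$, and a node that always has status 0 is deleted. Patterns of the remaining nodes that never occur are forbidden, adding pairs to $P$ when necessary. Finally, affine rewards are absorbed into the edge weights, up to a constant. From now on all systems are reduced, and $P$ refers to the reduced system.

Two nodes are *linked* if they have a forbidden pattern. By condition 1, linked nodes have either one forbidden pattern or two complementary ones. In the second case they form a *tie*. The *interaction* of two unlinked nodes, with $p=\{u,v\}$, is

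$$q_{uv}=\pi^p(\{u,v\})+\pi^p(\emptyset)-\pi^p(\{u\})-\pi^p(\{v\}).$$

For linked nodes, let $q_{uv}=-\infty$ if a forbidden pattern gives them equal statuses, and $q_{uv}=+\infty$ otherwise. A set of three nodes is *bad* if it violates at least one of the following conditions.

* **(T1)** The two smallest absolute values of its three interactions are equal, and the product of their three signs is not positive.
* **(T2)** A node linked to both of the others has the same status in all forbidden patterns of these two pairs.

Let $t$ be the maximum number of pairwise disjoint bad triples such that no two nodes of different triples are linked.

Our main result, Theorem 6, solves $\mathcal{MOP}$ by at most $(2n+1)^{7t}$ maximum weight matching computations. Each uses a graph with $O(|V|+|P|)$ nodes and $O(|E|+|P|)$ edges. If the pairs are disjoint, then the reduction adds no pair and $t=0$. This case is the theorem of [13], with the same size bounds. Theorem 11 shows that bounded $t$ is exactly the limit of tractability, unless P = NP, for the two kinds of classes named in the abstract.

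Several ingredients have precedents. The passage from a three-point condition to a laminar family is known for quadratic M-convex functions [12]. Together with a flow formulation, it underlies the joint-winner property and cross-free convexity of Cooper and Živný [4, 5]; see also [14]. Section 2 adapts this idea to signed interactions, logical restrictions and matchings. Section 3 builds on the method by which Lozin and Mosca [18] and Galby, Lima, Munaro and Nikabadi [10] cover the independent sets of a graph without many mutually nonadjacent induced three-node paths. We extend it from conflicts to all pair restrictions and rewards. The hardness results follow the principle that failure of the $\Delta$-matroid exchange axiom causes hardness [9], with the valuated form of the axiom used in [3].

### 1.1 Motivation

Overlapping pairs arise whenever a node is related to more than one other node. Suppose that the nodes are classified by a taxonomy, and that matching two of them incurs a penalty equal to the depth of their lowest common ancestor. Every two nodes may interact, yet $t=0$. This remains true if some nodes are penalized for being exposed instead of for being matched, in which case some of the interactions become positive.

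A priority order requires that a node be matched only if all earlier nodes are. Here every triple is bad, but $t\le1$ because all nodes are linked.

If the only restrictions are conflicts, which forbid matching both nodes of a pair, then the bad triples are the induced three-node paths of the conflict graph. Our results classify all hereditary classes of conflict graphs on nodes. In contrast, conflicts between *edges* make matching NP-hard even when the conflicting pairs are disjoint [6].

#### 1.1.1 Paper outline

Section 2 treats systems without bad triples, and Sect. 3 treats general systems. Section 4 applies the algorithm to linear matroids and to quadratic functions of degrees. Section 5 contains the lower bounds and the dichotomies.

## 2 Solving $\mathcal{MOP}$ without bad triples using one maximum weight matching

To *complement* a node $u$ is to replace the variable $x_u$ by $1-x_u$. This negates all interactions of $u$ and preserves (T1) and (T2). We write $y(A)=\sum_{u\in A}y_u$.

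**Lemma 1** *Consider a system on a node set $F$ with no bad triple.*

1. *Being equal or linked is an equivalence relation, whose classes we call blocks. A block with at least two nodes is either a tie, or each of its nodes has a critical status and its only restriction is that at most one node is critical.*
2. *In polynomial time we can find variables $y_u\in\{x_u,1-x_u\}$, a laminar family $\mathcal L$ on $F$, and functions $g_A$ for $A\in\mathcal L$, such that*
$$R(x)=\mathrm{const}+\sum_{A\in\mathcal L}g_A(y(A)).$$
*Each $g_A$ is finite and concave on an interval of integers $\{l_A,\dots,h_A\}\subseteq\{0,\dots,|A|\}$, and is $-\infty$ elsewhere. Any two nodes in a common member of $\mathcal L$ form a pair of $P$.*

*Proof* Put $c_{uv}=|q_{uv}|$. By (T1), for every $\theta\in(0,\infty]$ the relation "$u=v$ or $c_{uv}\ge\theta$" is transitive. Call its classes $\theta$-classes. Over all $\theta$ they form a laminar family $\mathcal L$, and the $\infty$-classes are the blocks. By (T2), in a block with at least three nodes each node has only one status that occurs in forbidden patterns. This is its critical status. A two-node block is a tie or has one forbidden pattern. This proves the first claim.

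In each maximal member of $\mathcal L$ all interactions are nonzero, so all its pairs belong to $P$. Choose a node $r$ in it, and complement every node $v$ with $q_{rv}>0$. The interactions of $r$ are now negative, and (T1) for $\{r,u,v\}$ shows that $q_{uv}$ is negative too. Call the resulting variables $y$.

In these variables every forbidden pattern gives its two nodes equal values. The restriction on a block $B$ is therefore one of

$$y(B)\le1,\qquad y(B)\ge|B|-1,\qquad y(B)=1,$$

the last being the case of a tie. In each case $y(B)$ is confined to at most two consecutive values.

The reward of a linked pair is affine on its at most three permitted patterns. Hence, on feasible assignments, $R$ is an affine function minus $\sum c_{uv}y_uy_v$, summed over the unlinked pairs. Let $\theta_1<\dots<\theta_m$ be the distinct finite positive values of $c$, and let $\theta_0=0$. Counting the contribution of each pair gives

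$$\sum_{\{u,v\}\text{ unlinked}}c_{uv}y_uy_v=\sum_{j=1}^m(\theta_j-\theta_{j-1})\sum_{A\text{ a }\theta_j\text{-class}}\binom{y(A)}2-\theta_m\sum_{B\text{ a block}}\binom{y(B)}2 .$$

The last sum is affine on feasible assignments. Thus each $A\in\mathcal L$ contributes $-\gamma_A\binom{y(A)}2$ with $\gamma_A\ge0$, which is concave. We restrict the domain of this function when $A$ is a block. We then add all singletons to $\mathcal L$ and assign the linear terms to them. □

We next build a graph $\bar G$ from $G$, given a reward in the form of Lemma 1(2). By adding sets with zero reward, and keeping the maximal members, we may assume that each non-singleton member of $\mathcal L$ is the disjoint union of two *children*.

For $A\in\mathcal L$ create *lanes* $(A,1),\dots,(A,h_A)$. A lane $(A,j)$ with $j\le l_A$ is *mandatory* and has *gain* zero. Every other lane $(A,j)$ has gain $g_A(j)-g_A(j-1)$. Each lane has an *entry* node. If $A$ is not maximal, the lane also has an *exit* node, which is joined to the entry by an *idle* edge of weight zero unless the lane is mandatory.

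The following *feeding* edges end at entries. The weight of each is the gain of the lane that it enters, and edges to nonexistent lanes are omitted.

* Let $A$ have children $A_1,A_2$. The exit of $(A_1,i)$ feeds $(A,i)$. The exit of $(A_2,j)$ feeds each of $(A,j),\dots,(A,j+|A_1|)$.
* Let $A=\{u\}$. If $y_u=1-x_u$, then $u$ feeds $(A,1)$. If $y_u=x_u$, then a new node $u'$ feeds $(A,1)$, and $u'$ is joined to $u$ by an edge of weight zero.

The *required* nodes are those of $V\setminus V'$, those of $F$, and all new nodes except the entries of non-mandatory lanes of maximal sets. The *auxiliary problem* asks for a maximum weight matching of $\bar G$ that covers the required nodes. It becomes an ordinary maximum weight matching problem [8] when a sufficiently large constant is added to each edge for each required endpoint.

**Lemma 2** *There is a constant $K$ with the following properties.*

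1. *If $M'$ is feasible for the auxiliary problem, then $M=M'\cap E$ covers $V\setminus V'$ and the weight of $M'$ is at most $Z(M)-K$.*
2. *Every matching $M$ of $G$ that covers $V\setminus V'$ and has finite $Z(M)$ extends to a feasible solution of the auxiliary problem of weight $Z(M)-K$.*

*Proof* Let $K$ be the constant in Lemma 1(2) plus $\sum_Ag_A(l_A)$.

Given $M'$, let $y$ describe the statuses under $M=M'\cap E$. The nodes of $V\setminus V'$ have no new edges, so $M$ covers them. Call a lane *used* if a feeding edge of $M'$ enters it. All mandatory lanes are used. A lane of a non-maximal set is used exactly when its exit is matched to a lane of the parent, since both its entry and its exit are required.

In both cases of the construction, the lane of $\{u\}$ is used exactly when $y_u=1$. By induction, exactly $y(A)$ lanes of $A$ are used, so $l_A\le y(A)\le h_A$. The gains of the non-mandatory lanes are nonincreasing. The used lanes of $A$ therefore earn at most $g_A(y(A))-g_A(l_A)$. Summing over $A$ proves the first claim.

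Conversely, given $M$, use the first $y(A)$ lanes of every $A$. They exist and include the mandatory lanes, because $Z(M)$ is finite. If $A$ has children $A_1,A_2$, send $(A_1,i)$ to $(A,i)$ for $i\le y(A_1)$, and send $(A_2,j)$ to $(A,y(A_1)+j)$ for $j\le y(A_2)$. These edges are present. At a singleton $\{u\}$ take the feeding edge when $y_u=1$, and take $uu'$ when it exists and $y_u=0$. Add the idle edges of all unused lanes. The result covers the required nodes and attains equality in the preceding bound. □

A set with children $A_1,A_2$ contributes at most $2|A_1||A_2|$ lanes and at most $3|A_1||A_2|$ feeding edges. Inside a maximal set $C$, the products $|A_1||A_2|$ sum to $\binom{|C|}2$, and all these pairs belong to $P$. Each singleton contributes a constant number of nodes and edges. We have proved the following.

**Theorem 3** *An instance of $\mathcal{MOP}$ with no bad triple can be solved, after polynomial preprocessing, by one maximum weight matching computation in a graph with $O(|V|+|P|)$ nodes and $O(|E|+|P|)$ edges.*

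## 3 Solving $\mathcal{MOP}$ using a family of maximum weight matchings

We cover the feasible assignments by a small number of partial assignments, each of which leaves an instance of Theorem 3. A partial assignment is *consistent* if it contains no forbidden pattern. The next lemma is the usual majority argument [1].

**Lemma 4** *In a reduced system, every consistent partial assignment extends to a feasible assignment. In particular, every induced system is reduced.*

*Proof* For at most two assigned nodes, this is part of the definition. For more nodes, choose three of them. By induction there are three feasible assignments, each agreeing with the partial assignment except possibly at a different one of the chosen nodes. Their coordinatewise majority agrees with it everywhere. On any two nodes the majority coincides with one of the three assignments, so it is feasible. □

A status of $z$ *forces* $u$ if it occurs in a forbidden pattern of $\{z,u\}$. It then leaves exactly one possible status for $u$.

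Let $H$ be a consistent partial assignment. A node is *free* if it is unassigned and no status in $H$ forces it. Otherwise it is *determined*. A determined node has the same status in all feasible extensions of $H$. By Lemma 4, a free node takes both statuses in these extensions. Consequently, **the status of a determined node never forces a free node**. The feasible extensions of $H$ thus correspond exactly to the feasible assignments of the system induced on the free nodes.

We call $H$ *good* if its free nodes contain no bad triple. In that case Lemma 1 divides the free nodes into blocks. Any two feasible assignments differ in at most two nodes of a block.

**Lemma 5** *In time $n^{O(t+1)}$ we can construct at most $(2n+1)^{7t}$ good partial assignments such that every feasible assignment extends one of them.*

*Proof* We describe a recursive procedure, which does not need to know $t$. Order the nodes as $v_1,\dots,v_n$, and let $W_i=\{v_1,\dots,v_i\}$. We construct a family $\mathcal H_i$ of good partial assignments that covers the feasible assignments of the system induced on $W_i$. The family $\mathcal H_0$ consists of the empty assignment. To obtain $\mathcal H_i$, put $v=v_i$ and perform two steps.

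*Step 1: update the old members.* Regard each $H\in\mathcal H_{i-1}$ as a partial assignment on $W_i$. If it is still good, keep it. Otherwise $v$ is free and lies in a bad triple of free nodes. For $\beta\in\{0,1\}$, let $F_\beta$ be the set of free nodes of $H$ in $W_{i-1}$ that are forced by status $\beta$ of $v$.

At least one of $F_0,F_1$ is empty or lies within a single block of $H$ on $W_{i-1}$. Indeed, take distinct $u\in F_0$ and $u'\in F_1$. Give $u$ the status excluded by $x_v=0$, and give $u'$ the status excluded by $x_v=1$. This pattern has no feasible extension, so it is forbidden. Thus $u$ and $u'$ lie in the same block. If both sets are nonempty, it follows that their union lies in one block.

Choose $\beta$ such that $F_\beta$ is empty or lies in one block, and replace $H$ by $H$ together with $x_v=\beta$. This assignment is consistent because $v$ was free. It is good because its free nodes were already free on $W_{i-1}$.

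*Step 2: add new members.* Consider each bad triple $T\subseteq W_i$ containing $v$. Let $N$ consist of $T$ and all nodes of $W_i$ linked to a node of $T$. Given an assignment $\alpha$ of $N$, call $z\in N\setminus T$ *exceptional* if the statuses of $\alpha$ on $T$ do not force $z$, but the status of $z$ forces a node of $T$.

Enumerate the assignments $\alpha$ of $N$ that are consistent and have at most four exceptional nodes. Such an assignment is specified by its values on $T$ and by its exceptional nodes with their statuses. Indeed, any other $z\in N\setminus T$ is either forced from $T$ or has a status that forces no node of $T$. There is at most one such status, because $z$ is linked to $T$. Hence there are at most $8(2n+1)^4$ assignments to enumerate.

Apply the procedure recursively to the system induced on $W_i\setminus N$. For each resulting $H'$ and each enumerated $\alpha$, add $\alpha\cup H'$ to $\mathcal H_i$ if it is consistent. Its free nodes are among those of $H'$, so it is good.

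We now show that $\mathcal H_i$ covers every feasible assignment $x$ of $W_i$. By induction, $x$ extends some $H\in\mathcal H_{i-1}$. Step 1 covers $x$ unless $H$ was replaced and $x_v=1-\beta$. In that case let $T=\{v,a,b\}$ be a bad triple of free nodes of $H$, and define $N$ as in Step 2. We count the exceptional nodes of $x|_N$. Each is free under $H$, since a determined node forces no node of $T$.

* Suppose that the status of an exceptional node $z$ forces $a$. Then $z$ lies in the block of $a$. This block is not a tie, since otherwise $x_a$ would force $z$. Hence $z$ has its critical status, and there is at most one such $z$.
* Likewise, at most one exceptional node forces $b$.
* Suppose that the status of an exceptional node $z$ forces $v$. Since $x_v=1-\beta$, it excludes status $\beta$ of $v$. Thus $z\in F_\beta$. Fix a feasible assignment $x'$ with $x'_v=\beta$. Then $x'_z\ne x_z$. Since $F_\beta$ lies in one block, there are at most two such nodes.

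Therefore $x|_N$ is enumerated in Step 2. The restriction of $x$ to $W_i\setminus N$ extends some $H'$ returned by the recursive call, so $x$ extends a new member.

It remains to count. No node of $W_i\setminus N$ is linked to $T$, so the parameter of each recursive call is at most $t-1$. If $t=0$, the empty assignment is kept throughout and there are no recursive calls. Step 1 never increases the number of members, and Step 2 considers at most $n^3/2$ triples in total. The size of the output is therefore bounded by a function $f$ with $f(0)=1$ and

$$f(t)=1+4n^3(2n+1)^4f(t-1)\le(2n+1)^7f(t-1).$$

The recursion has depth at most $t$ and polynomial branching, which gives the time bound. □

For each partial assignment in Lemma 5, delete the determined nodes of status 0 and require those of status 1 to be matched. The reward between a determined node and a free node is a finite affine function of the free status, so it can be absorbed into the edge weights. The remaining system has no bad triple, and Theorem 3 applies. The best of the resulting matchings is optimal. If none exists, the instance has no solution of finite value. This gives our main result.

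**Theorem 6** *Every instance of $\mathcal{MOP}$ can be solved by at most $(2n+1)^{7t}$ maximum weight matching computations, each in a graph with $O(|V|+|P|)$ nodes and $O(|E|+|P|)$ edges. The remaining work is $n^{O(t)}$ times a polynomial in the input size. In particular, $\mathcal{MOP}$ is solvable in polynomial time for every fixed $t$.*

If all rewards are finite, $8^t$ matching computations suffice. A maximal family of disjoint bad triples then has at most $t$ members, and we may try all statuses of their nodes.

## 4 Applying the algorithm to linear matroids and quadratic degree costs

We use the following theorem of Iwata and Kobayashi [15]. Given a matrix over a fixed finite field or over $\mathbb Q$ whose columns are partitioned into weighted pairs, a linearly independent union of pairs of maximum weight can be found in polynomial time.

**Proposition 7** *Let a matroid be given by a matrix over a fixed finite field or over $\mathbb Q$. Let its elements carry rational weights and a system of pair rewards with parameter $t$, where status 1 means that an element is chosen. For each fixed $t$, an independent set maximizing weight plus reward can be found in polynomial time.*

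*Proof* For each element $s$, create an edge $s\bar s$ with the weight of $s$, and put the pair rewards on the nodes $s$. Apply the construction of Theorem 6. In each auxiliary problem, we now also require the matched nodes $\bar s$ to correspond to an independent set. Lemma 2 is unaffected, because these nodes receive no new edges.

Associate the column of $s$ with $\bar s$, and associate a unit vector in a new coordinate with every other node. Represent each edge by the pair of vectors of its endpoints. The vectors of an edge set, counted with multiplicity, are independent exactly when it is a matching that satisfies the new requirement. Required nodes are enforced by large weights, as before. Each auxiliary problem is thus an instance of weighted linear matroid parity. □

**Proposition 8** *Let $Q$ be a rational symmetric matrix indexed by the nodes of a graph, with $Q_{uu}\ge|Q_{uv}|$ for all $u,v$. Suppose that for all distinct $u,v,z$, the two smallest of $|Q_{uv}|,|Q_{uz}|,|Q_{vz}|$ are equal and $Q_{uv}Q_{uz}Q_{vz}\ge0$. Then an edge set $J$ maximizing $w(J)-d_J^{\mathsf T}Qd_J$, where $d_J$ is its degree vector, can be found in polynomial time.*

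*Proof* Replace each edge $e=uv$ by an edge between new copies $u_e,v_e$, with weight $w(e)-Q_{uu}-Q_{vv}$. Edge sets of the original graph correspond to matchings of the new graph. For any two distinct copies of $u$ and $v$, allowing $u=v$, give reward $-2Q_{uv}$ when both are matched and zero otherwise. The objective is then the stated one. The assumptions give (T1) for copies of one, two or three original nodes, and there are no links. Theorem 3 applies. □

## 5 NP-hard cases of $\mathcal{MOP}$

We first show that linear weights turn any bad triple into a choice between two complementary outcomes.

**Lemma 9** *Let $R_T$ be the reward of the system induced on a bad triple $T$. There is a rational linear function $\lambda$ such that $R_T+\lambda$ has exactly two maximizers, and they differ at all three nodes.*

*Proof* Write $T=\{u,v,z\}$, and list statuses in this order. A bonus for one status of a node is a linear function, up to a constant.

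Suppose first that (T2) fails at $v$. Then, for some $\alpha,\beta,\gamma$, the patterns $(x_u,x_v)=(\alpha,\beta)$ and $(x_v,x_z)=(1-\beta,\gamma)$ are forbidden. The only feasible assignment with $x_u=\alpha$ is $(\alpha,1-\beta,1-\gamma)$. The only one with $x_z=\gamma$ is its complement. Both exist because the system is reduced. Give large bonuses to $x_u=\alpha$ and to $x_z=\gamma$, chosen so that these two assignments have equal value. No other feasible assignment receives a bonus.

Now assume (T2). If all three pairs are linked, then either zero or two of them join nodes with different critical statuses. Hence (T1) holds, and $T$ is not bad. Three cases remain.

*Exactly two links.* Let the forbidden patterns be $(x_u,x_v)=(\alpha,\beta)$ and $(x_v,x_z)=(\beta,\gamma)$. The assignment $(\alpha,1-\beta,\gamma)$ is feasible, and its complement is the only feasible assignment with $x_v=\beta$. Give a bonus $L$ to each of $x_u=\alpha$ and $x_z=\gamma$. Give $x_v=\beta$ the bonus that equalizes these two assignments. Every other feasible assignment receives at most $L$, and so loses for large $L$.

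*Exactly one link.* Let $u,v$ be linked. After complementing if necessary, $q_{uv}=-\infty$. The failure of (T1) then means that $q_{uz}\ne q_{vz}$. On the four assignments with $x_u+x_v=1$, the reward is an affine function plus $(q_{uz}-q_{vz})x_ux_z$. Suitable linear terms make one diagonal of this square the set of its maximizers, and these two assignments are complementary on $T$. At most one of the patterns $00$ and $11$ is permitted on $\{u,v\}$. Adding a large multiple of $x_u+x_v-1$, with the appropriate sign, excludes it.

*No links.* Put $s_a=2x_a-1$ and cancel the linear terms in $s$. Up to a constant, the objective is

$$\tfrac14(q_{uv}s_us_v+q_{uz}s_us_z+q_{vz}s_vs_z).$$

Complementary pairs of assignments correspond bijectively to choices of the three signs $s_us_v,\ s_us_z,\ s_vs_z$ with product 1. If the product of the interactions is positive, the unique best choice agrees with all their signs. Otherwise the failure of (T1) means that their absolute values satisfy $c_1<c_2\le c_3$. Agreeing with the two larger interactions gives the expression in parentheses a value of at least $c_3+c_2-c_1$. Every other choice gives at most $c_3-c_2+c_1$. Again the best choice is unique. □

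**Theorem 10** *Fix any bad three-node system $T$. Problem $\mathcal{MOP}$ is NP-hard in the strong sense on instances whose system is a disjoint union of copies of $T$. This holds even when $V'=V$ and $G$ is bipartite with all paired nodes on one side.*

*Proof* Take $\lambda$ from Lemma 9. In both constructions below, every edge at a copy of $u\in T$ has weight $\lambda_u$. Thus each copy contributes $R_T+\lambda$ to the objective. We subtract a constant so that its maximum is zero.

Suppose that the maximizers are $000$ and $111$. Increase one coefficient of $\lambda$ by a small $\varepsilon>0$. Now $111$ has value $\varepsilon$, $000$ has value zero, and all other assignments have negative value. As in [13], we reduce from Exact Cover by 3-Sets [11]. For a ground set of $3m$ elements, create one node per element and one copy of $T$ per given set. Join the three nodes of the copy to the three elements of the set, one each. A matching has value at least $m\varepsilon$ exactly when it fully matches $m$ copies. This is possible exactly when there is an exact cover.

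Otherwise, after renaming, the maximizers are $100$ and $011$. We reduce from satisfiability in which each variable has one negative and two positive occurrences. This version is NP-complete by the standard construction [22]: replace the occurrences of each variable by new variables, join these by a cycle of implications, and complement variables as necessary.

Create one copy of $T$ per variable. Its first node represents the negative occurrence, and its other nodes represent the positive ones. For a clause with $k$ occurrences, create $k-1$ nodes adjacent to all $k$ occurrence nodes. Interpret a matched occurrence as a false literal. A matching has value zero exactly when every copy represents a truth value. The false literals of a truth assignment can be matched exactly when every clause has a true literal. Hence value zero is attainable exactly when the formula is satisfiable.

All weights and rewards depend only on $T$, so the hardness is strong. □

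A class of reduced systems is *hereditary* if it is closed under renaming nodes and taking induced systems. Let $\mathcal{MOP}(\mathcal C)$ be the restriction of $\mathcal{MOP}$ to instances whose system is in $\mathcal C$. The graph and its weights remain arbitrary.

**Theorem 11** *Let $\mathcal C$ be a hereditary class.*

1. *Suppose that $\mathcal C$ is closed under disjoint unions. Then $\mathcal{MOP}(\mathcal C)$ is solvable in polynomial time if no member has a bad triple, and is strongly NP-hard otherwise.*
2. *Suppose that $\mathcal C$ uses finitely many reward functions, and that for some constant $D$ each node has at most $D$ finite nonzero interactions. Then $\mathcal{MOP}(\mathcal C)$ is solvable in polynomial time if $t$ is bounded on $\mathcal C$, and is strongly NP-hard otherwise.*

*Proof* The algorithms are given by Theorem 6. In the first case, a class with a bad triple contains all disjoint unions of copies of it, so Theorem 10 applies.

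In the second case, take $t$ disjoint, mutually unlinked bad triples in a member of $\mathcal C$. Each interacts with at most $3D$ of the others. At least $t/(3D+1)$ of them therefore have no interactions with one another. Since the system is reduced, they induce a disjoint union. There are finitely many three-node systems over the given reward functions. If $t$ is unbounded, some fixed bad system thus occurs arbitrarily often in such unions. By heredity, $\mathcal C$ contains every disjoint union of copies of it, and Theorem 10 applies. □

The second case, with $D=0$, covers every hereditary class of purely logical restrictions, that is, rewards in $\{0,-\infty\}$. There is no bound on the number of restrictions at a node. We next show that the exponent in Theorem 6 has the right order.

**Proposition 12** *Under the Exponential Time Hypothesis, $\mathcal{MOP}$ cannot be solved in time $f(t)N^{o(t)}$ for any computable $f$, where $N$ is the input size. This holds even when all pairs are conflicts and all edge weights are 1.*

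*Proof* Under this hypothesis, deciding whether an $N$-node graph has an independent set of size $k$ cannot be done in time $f(k)N^{o(k)}$ [2]. Take $k$ copies of its node set. Put a conflict between two nodes if they lie in the same copy, or if they represent equal or adjacent original nodes. Give each node a private neighbor through an edge of weight 1. The optimum is $k$ exactly when the desired independent set exists.

Each bad triple contains two unlinked nodes. A set of pairwise unlinked nodes has at most one node in each copy. Hence $2t\le k$, and the claim follows. □

**Remark 13** Theorem 11 does not classify all hereditary classes, and its assumptions cannot simply be dropped. Suppose that every two nodes of $U$ earn reward 1 when both are matched, and zero otherwise. Then $t=\lfloor n/3\rfloor$. Nevertheless, we can try every value of $|V(M)\cap U|$ and enforce it by Lemma 2, so the problem is polynomial. Classes with many finite interactions per node that are not closed under disjoint unions are left open.
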